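# Near-Minimax Fault Detection for Orthogonal Nonnegative Factor Models and Dense Walk-Summable Processes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Fault detection (FD) based on orthogonal nonnegative matrix factorization (ONMF) performs well in experiments. This article determines, up to logarithmic factors, how small an additive fault can be detected under such a model with $m$ variables and $n\gtrsim\log^2 m$ independent training samples. The answer, in squared Mahalanobis norm, is $\sqrt m+m/n$. Thus about $\sqrt m$ samples are necessary and sufficient to come within logarithmic factors of a detector that knows the covariance. The upper bound holds for every walk-summable process with sub-Gaussian tails and a variance bound for quadratic forms. In particular, all patterns of nonnegative partial correlations are allowed, with no assumption on sparsity, rank, or condition number. The key step is a new theorem that compares two walk-summable matrices globally from their marginals on small sets of variables. The lower bound holds already for Gaussian ONMF models with order $m$ factors. If orthogonality is dropped, no finite fault size is uniformly detectable until $n$ is of order $m$. The training step is a nonconvex feasibility problem, for which no polynomial-time algorithm is claimed.

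*Index Terms*—Fault detection (FD), graph Laplacian, minimax testing, nonnegative matrix factorization (NMF), orthogonality constraint, walk-summability.

## I. INTRODUCTION

Data-driven fault detection (FD) learns the normal behavior of a process from historical samples and raises an alarm when a new sample departs from it. If the mean and covariance $\Sigma$ are known, Hotelling's statistic detects an additive fault $f$ once its *energy* $f^T\Sigma^{-1}f$ exceeds a multiple of $\sqrt m$. For Gaussian processes this order is optimal [1]. In a large plant, however, $\Sigma$ is unknown and the number $m$ of variables may far exceed the number $n$ of independent samples. Some structure must then be assumed.

Nonnegative matrix factorization (NMF) is one source of such structure. Li et al. [2] applied it to non-Gaussian processes, and Xiu et al. [3] added a graph Laplacian and joint sparsity. Zhang et al. [4] further required the nonnegative basis to be orthogonal. Their structured joint sparse orthogonal NMF (SJSONMF) improved detection on chemical and bearing data. The theory in [4] concerns the convergence of an algorithm. It leaves open what these constraints make detectable.

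In statistics, tests based on the Euclidean norm avoid inverting the covariance [5], [6], but they miss faults in directions of small variance. Other tests rely on sparsity [7] or on shrinkage [8]. With an unrestricted covariance, detection in the Mahalanobis metric can require an exponentially large signal [9].

Sign constraints have mainly been studied for estimation. Slawski and Hein [10] showed that the maximum likelihood estimator exists from two samples when partial correlations are nonnegative. Soloff et al. [11] found its rate $\sqrt{(\log m)/n}$ in a loss that averages over all directions. They also showed that it can overestimate the variance in one direction by a factor of order $m/\sqrt n$. Kelner et al. [12] recovered the graphs of sparse walk-summable models without condition number bounds. These results do not give a guarantee for every fault direction in a dense model.

The contributions of this article are as follows.

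1) It proves a local-to-global comparison theorem. If the covariances of two walk-summable models agree within a constant factor on every set of $2k$ variables, then their precision matrices agree within a polylogarithmic factor, apart from corrections of relative trace $(m/k)\,\mathrm{polylog}\,m$ (Theorem 1).
2) It constructs a monitor that detects every additive fault of energy $(\sqrt m+m/n)\,\mathrm{polylog}\,m$. This holds for $n\gtrsim\log^2m$ and all walk-summable processes satisfying the tail conditions (5) (Theorem 2).
3) It shows that energy of order $\sqrt m+m/n$ is necessary for Gaussian orthogonal NMF (ONMF) models with order $m$ factors. Without orthogonality, order $m$ samples are necessary whatever the energy (Theorem 3).

These results describe what is statistically possible. The monitor differs from that of [4], its training step is not known to be efficient, and the logarithmic factors have not been optimized.

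*Notation:* Throughout, $m\ge3$ and $\ell=\log m$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The $a$th coordinate vector is $e_a$, and $\mathbf 1$ is the all-ones vector. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$.

## II. PRELIMINARY AND MODEL STRUCTURE

### A. ONMF Processes

The SJSONMF model of [4] is

$$\min_{W,H}\ \tfrac12\|X-WH\|_F^2+\lambda\operatorname{tr}(HLH^T)\quad\text{s.t. } W\ge0,\ H\ge0,\ W^TW=I,\ \|H\|_{2,0}\le s \tag{1}$$

where $L$ is a graph Laplacian and $\|H\|_{2,0}$ counts nonzero rows. Accordingly, call

$$x=\mu+Wh+\varepsilon,\qquad W\ge0,\quad W^TW=I \tag{2}$$

an *ONMF process* if $h$ and $\varepsilon$ are centered and uncorrelated, $\operatorname{Cov}(\varepsilon)=\sigma^2I$ with $\sigma>0$, and $P=\operatorname{Cov}(h)^{-1}$ has nonpositive off-diagonal entries.

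This covers uncorrelated factors. It also covers a vectorized window of samples coupled by the Laplacian in (1), with basis $I\otimes W$ and $P=(2\lambda L+\gamma I)\otimes I$ for any $\gamma>0$. Row sparsity of $H$ deletes columns of $W$.

The Woodbury identity gives

$$\operatorname{Cov}(x)^{-1}=\sigma^{-2}\left[I-W(\sigma^2P+W^TW)^{-1}W^T\right]. \tag{3}$$

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Since $W^TW=I$, this applies to $\sigma^2P+W^TW$. Since $W\ge0$, the off-diagonal entries of (3) are then nonpositive. Hence *the two constraints on $W$ together make all partial correlations nonnegative*.

### B. Walk-Summable Processes

For a symmetric matrix $\Theta$, form $\bar\Theta$ by replacing each off-diagonal entry with $-|\Theta_{ab}|$. Let $\mathbb M$ be the set of $m\times m$ matrices $\Theta$ for which $\bar\Theta$ is positive definite. These are the precision matrices of *walk-summable* models [13]. They include all models with nonnegative partial correlations, and hence all ONMF processes. They may be completely dense and may have entries of both signs.

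For $\Theta\in\mathbb M$, the diagonal matrix $D$ with diagonal $\bar\Theta^{-1}\mathbf 1>0$ makes $D\Theta D$ strictly diagonally dominant. It follows, as in [14], that

$$\Theta=\sum_i q_iq_i^T\qquad\text{with every } q_i \text{ nonzero and 2-sparse}. \tag{4}$$

Fix $K\ge2$. Let $\mathcal P_K$ be the set of distributions with any mean $\mu$ and any precision matrix $\Theta=\Sigma^{-1}\in\mathbb M$ such that $z=\Sigma^{-1/2}(x-\mu)$ satisfies

$$\mathbb E\exp(u^Tz)\le \exp(K\|u\|^2),\qquad \operatorname{Var}(z^TAz)\le K\|A\|_F^2 \tag{5}$$

for all vectors $u$ and symmetric matrices $A$. Gaussian processes satisfy (5). For suitable $K$, so do all linear mixtures of independent standardized sources with a common sub-Gaussian bound.

### C. Detection Problem

The training data $x_1,\dots,x_n$ are independent samples from an unknown member of $\mathcal P_K$. The new sample is $y=x+f$, where $x$ is a further independent sample. Given the training data, the false alarm rate (FAR) is the probability of an alarm when $f=0$. The fault detection rate (FDR) is that probability for a fixed $f\ne0$.

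## III. LEARNING FROM SMALL SETS OF VARIABLES

### A. Estimate the Precision Matrix

Take two disjoint batches of $2n_0$ training samples, where $n_0=\lfloor n/4\rfloor$. From each batch form

$$\frac1{2n_0}\sum_{j=1}^{n_0}(x_{2j-1}-x_{2j})(x_{2j-1}-x_{2j})^T,$$

and call the results $S_1$ and $S_2$. Let $\bar x$ be the mean of the second batch.

Set $k=\lfloor c_0n/\ell\rfloor$ for a small constant $c_0$. Choose any $\hat\Theta=\hat\Sigma^{-1}\in\mathbb M$ such that

$$\tfrac12u^T\hat\Sigma u\le u^TS_1u\le\tfrac32u^T\hat\Sigma u\qquad\text{for all $2k$-sparse } u. \tag{6}$$

The constraints are semialgebraic, so the choice can be made measurably.

### B. Construct the Local Statistics

Rescale the variables so that $\hat\Theta$ is strictly diagonally dominant. This does not affect sparsity, membership in $\mathbb M$, or fault energies. With the convention $g_0=0$, write

$$\mathcal E(g):=g^T\hat\Theta g=\sum_{0\le a<b\le m}w_{ab}(g_a-\kappa_{ab}g_b)^2 \tag{7}$$

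where $w_{ab}=w_{ba}\ge0$, $\kappa_{ab}=\kappa_{ba}\in\{\pm1\}$, $w_{0b}>0$, and $\kappa_{0b}=1$.

The signs are removed by the standard double cover. On $V=\{\pm1,\dots,\pm m\}$, join $a$ to $\kappa_{ab}b$ and $-a$ to $-\kappa_{ab}b$ with weight $w_{ab}$. Join $a$ and $-a$ to a ground vertex $0$ with weight $w_{0a}$. Let $\Delta$ be the Laplacian of this graph, acting on functions that vanish at $0$. For a function $\phi$ on $V$, define $\phi^\circ\in\mathbb R^m$ by $\phi^\circ_a=\phi(a)-\phi(-a)$.

For each scale $t\in\{2^j:j\in\mathbb Z\}$ and each $v\in V$, put

$$\phi_v=(I+t\Delta)^{-1}e_v,\qquad G_t=(I+t\hat\Theta)^{-1},\qquad C_t=t\hat\Theta G_{2t}.$$

Then $\phi_v\ge0$, $\sum_a\phi_v(a)\le1$, and $\phi_v(a)=\phi_a(v)=\phi_{-v}(-a)$. Since $\Delta$ acts as $\hat\Theta$ on odd functions, the $v$th column of $G_t$ is $\phi_v^\circ$.

Let $\theta_0$ be the largest power of two not exceeding $m^{-2}$. For each level $\theta\in\{1/2,1/4,\dots,\theta_0\}$, define $[x]_\theta=\min\{(x-\theta)_+,\theta\}$. Let $F^{t,\theta}$ be the $m\times m$ matrix with columns $([\phi_v]_\theta)^\circ$, $v=1,\dots,m$. Let $F^{t,0}$ have columns $(\min\{\phi_v,\theta_0\})^\circ$. Since $G_tC_t=G_t-G_{2t}$,

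$$I=\sum_tG_tC_t,\qquad G_t=F^{t,0}+\sum_\theta F^{t,\theta}. \tag{8}$$

For distinct $a,b\in\{1,\dots,m\}$, let $\mathcal T_{ab}$ be the set of scales within a factor $m^2$ of $d^T\hat\Sigma d$ for some $d\in\{e_a,e_b,e_a+e_b,e_a-e_b\}$. Define

$$\mathcal V_{ab}=\operatorname{span}\{\text{rows $a$ and $b$ of }F^{t,\theta}C_t:\ t\in\mathcal T_{ab},\ \text{all levels }\theta\}.$$

Then $|\mathcal T_{ab}|\lesssim\ell$ and $\dim\mathcal V_{ab}\lesssim\ell^2$, whatever the condition number of $\hat\Theta$. For the analysis, introduce the seminorm

$$\|g\|_{\rm loc}^2=\max_{a\ne b}\ \max_{0\ne\psi\in\mathcal V_{ab}}\frac{(\psi^Tg)^2}{\psi^T\Sigma\psi}.$$

### C. Comparison Analysis

The following deterministic result is proved in Appendix A.

**Theorem 1:** Let $k\ge1$ be an integer. Let $\Theta=\Sigma^{-1}$ and $\hat\Theta=\hat\Sigma^{-1}$ belong to $\mathbb M$ and satisfy

$$\tfrac13u^T\Sigma u\le u^T\hat\Sigma u\le3u^T\Sigma u\qquad\text{for all $2k$-sparse }u. \tag{9}$$

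There is an absolute constant $C\ge1$ such that the following statements hold with $\Lambda=C\ell^6$.

1) There are $\Psi,\hat\Psi\succeq0$ with $\operatorname{tr}(\Psi\hat\Sigma)\le\Lambda m/k$ and $\operatorname{tr}(\hat\Psi\Sigma)\le\Lambda m/k$ such that
$$\Theta\preceq2\Lambda\hat\Theta+2\Psi,\qquad \hat\Theta\preceq2\Lambda\Theta+2\hat\Psi. \tag{10}$$

2) For every $g\in\mathbb R^m$,
$$g^T\Theta g\le2\Lambda\,g^T\hat\Theta g+32\Lambda^2\,\frac mk\,\|g\|_{\rm loc}^2. \tag{11}$$

Statement 1) bounds the *sum* of all large spectral errors. The order $m/k$ is already reached by a single error, as $\hat\Sigma=I$ and $\Sigma=I+\mathbf 1\mathbf 1^T/k$ show. Statement 2) says that a fault of large energy which $\hat\Theta$ underrates must show up in one of the local statistics.

The proof borrows several ideas: sampling by effective resistance [15], radial normalization of an embedding [16], and dyadic truncation [17]. The use of an entropy potential was suggested by work on the localization of electrical flows [18], [19]. The aim of controlling many graphs with a few test functions resembles Räcke's decomposition for cuts [20].

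## IV. DETECTION STRATEGY

As in [4], two statistics are monitored. The first is a global quadratic form, and the second is the largest of many low-dimensional Hotelling statistics:

$$Q=(y-\bar x)^T\hat\Theta(y-\bar x)-\operatorname{tr}(\hat\Theta S_2),\qquad T^2=\max_{a\ne b}\ \max_{0\ne\psi\in\mathcal V_{ab}}\frac{(\psi^T(y-\bar x))^2}{\psi^TS_2\psi}. \tag{12}$$

The control limits are

$$J_Q=C_0\left(\ell^6\sqrt m+\ell^7m/n\right),\qquad J_T=C_0\ell^2. \tag{13}$$

**Algorithm 1** Detection for Walk-Summable Processes

*Offline training*

1. Compute $S_1$, $S_2$, and $\bar x$.
2. Find $\hat\Theta\in\mathbb M$ satisfying (6).
3. Construct the spaces $\mathcal V_{ab}$.

*Online detecting*

4. Compute $Q$ and $T^2$ by (12).
5. Raise an alarm if $Q>J_Q$ or $T^2>J_T$.

If (6) is infeasible or a denominator in (12) vanishes, the monitor always raises an alarm. Only Step 2 involves a search, and the online stage takes polynomially many operations. The following guarantee is proved in Appendix B.

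**Theorem 2:** For $K\ge2$ and $\alpha\in(0,1/5)$, there are positive constants $c_0,C_0,C_1$, depending only on $K$ and $\alpha$, with the following property. Suppose $n\ge C_1\log^2m$ and the process belongs to $\mathcal P_K$. With probability at least $1-\alpha$ over the training data, Algorithm 1 has $\mathrm{FAR}\le\alpha$, and it has $\mathrm{FDR}\ge1-\alpha$ for every $f$ with

$$f^T\Theta f\ge C_1\left(\sqrt m\,\log^{12}m+\frac mn\log^{15}m\right). \tag{14}$$

## V. LIMITS OF DETECTION

In this section, alarm probabilities are taken over both the training data and the new sample. Monitors may be randomized and may use unlimited computation. The next theorem is proved in Appendix C.

**Theorem 3:** For $\alpha\in(0,1/5)$, there are $c>0$ and $m_0$ such that the following statements hold for every $m\ge m_0$ and every monitor.

1) Let $n\ge\log m$. There are Gaussian ONMF processes $P_0,P_1$, with at most $m$ factors, and a fault $f$ of energy at least $c(\sqrt m+m/n)$ under $P_1$, such that
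$$\Pr\nolimits_{P_1,f}(\text{alarm})\le\Pr\nolimits_{P_0,0}(\text{alarm})+\alpha. \tag{15}$$

2) Let $n\le cm$, and let $\delta>0$ be arbitrarily large. Drop the constraint $W^TW=I$ from (2), keeping $W\in\mathbb R_+^{m\times m}$. Then (15) holds for some Gaussian processes $P_0,P_1$ with independent factors and some fault of energy at least $\delta$ under $P_1$.

For example, let $n=\lceil m^\gamma\rceil$ with $0<\gamma<1$ fixed. By Theorems 2 and 3, the smallest uniformly detectable energy is

$$m^{\max\{1/2,\,1-\gamma\}+o(1)}.$$

This holds both for Gaussian ONMF processes and for the much larger class $\mathcal P_K$. For nonnegative factor models without orthogonality, the same quantity is infinite.

## VI. CONCLUSION

This article has determined the detection boundary for additive faults, up to logarithmic factors, for walk-summable processes satisfying (5). The constraints of SJSONMF lead to covariances in this class. They reduce the worst-case training requirement from order at least $m$ to about $\sqrt m$. Two questions remain open: whether the boundary can be reached with polynomial-time training, and which logarithmic factors are necessary.

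## APPENDIX A
## PROOF OF THEOREM 1

All implied constants in this appendix are absolute. Use the coordinates of (7) and the factorization (4). Put $p_i=q_i^T\Sigma q_i$ and $p(E)=\sum_{i\in E}p_i$. Then $\sum_ip_i=m$. By (9),

$$\operatorname{tr}(\Theta\hat\Sigma)=\sum_iq_i^T\hat\Sigma q_i\le3m,\qquad\text{so}\qquad\Theta\preceq3m\hat\Theta. \tag{A1}$$

The matrix $C_t$ has eigenvalues $t\lambda/(1+2t\lambda)$, where $\lambda$ ranges over the eigenvalues of $\hat\Theta$. Hence

$$\sum_t\frac{\|C_tg\|^2}{t}\lesssim\mathcal E(g),\qquad C_t\hat\Sigma C_t\preceq tI. \tag{A2}$$

### A. A Sampling Bound

**Lemma 1:** For every index set $E$ and every $g$,

$$\sum_{i\in E}(q_i^Tg)^2\lesssim\ell\left(1+\frac{p(E)}k\right)\mathcal E(g).$$

*Proof:* Let $M=\max\{p(E),k\}$. Let $B$ have $k$ independent columns, each equal to $q_i/\sqrt{p_i}$ with probability $p_i/M$ for $i\in E$, and zero otherwise. Then

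$$\mathbb E\,BB^T=\frac kM\sum_{i\in E}q_iq_i^T\preceq\Theta.$$

The matrix Chernoff inequality [21, Th. 5.1.1] states that a sum $Y$ of independent positive semidefinite $m\times m$ matrices of norm at most one satisfies $\mathbb E\|Y\|\le(\mathrm e-1)\|\mathbb EY\|+\log m$. Taking $Y=\Sigma^{1/2}BB^T\Sigma^{1/2}$ gives $\mathbb E\|\Sigma^{1/2}B\|^2\lesssim\ell$.

Every vector in the range of $B$ is $2k$-sparse. By (9),

$$BB^T\preceq\|\hat\Sigma^{1/2}B\|^2\,\hat\Theta\preceq3\|\Sigma^{1/2}B\|^2\,\hat\Theta.$$

Taking expectations proves the lemma. ∎

### B. Estimates for One Layer

In this subsection and the next, fix $t$ and $\theta$ and write $F=F^{t,\theta}$. Let $F_a$ denote row $a$, with $F_0=0$. For a pair $a,b$ in (7), write $\nabla F=F_a-\kappa_{ab}F_b$.

**Lemma 2:**

1) Each row of $F$ has at most $1/\theta$ nonzero entries.
2) For each $v$, $\mathcal E(Fe_v)\le2\theta/t$ and $\mathcal E(F^{t,0}e_v)\le2\theta_0/t$.
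3) For each $u$,
$$\sum_{a:\,F_{au}\ne0}\ \sum_{b\ne a}w_{ab}\|\nabla F\|^2\lesssim\frac\ell t. \tag{A3}$$

*Proof:* 1) If $F_{av}\ne0$, then $\phi_a(v)+\phi_a(-v)>\theta$. These quantities sum to at most one.

2) Let $\chi$ be nondecreasing and 1-Lipschitz on $[0,1]$, with $\chi(0)=0$ and $\chi\le\theta$. Since $(\chi(x)-\chi(y))^2\le(\chi(x)-\chi(y))(x-y)$,

$$\chi(\phi_v)^T\Delta\chi(\phi_v)\le\chi(\phi_v)^T\Delta\phi_v=\frac{\chi(\phi_v)^T(e_v-\phi_v)}t\le\frac\theta t.$$

Both claims follow from $\mathcal E(\phi^\circ)\le2\phi^T\Delta\phi$.

3) For $a\in V$, define

$$\Gamma(a)=\sum_{b}\tilde w_{ab}\sum_{v\in V}\left(\sqrt{\phi_v(a)}-\sqrt{\phi_v(b)}\right)^2,\qquad U(a)=-\sum_{v\in V}\phi_v(a)\log\phi_v(a).$$

Here $\tilde w$ denotes the weights of the double cover, and $b$ may be the ground vertex. As $(\phi_v(a))_v$ is a subprobability vector, $0\le U\le\log(2m+1)$.

For $x>0$ and $y\ge0$,

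$$(\sqrt x-\sqrt y)^2\le y\log y-x\log x-(1+\log x)(y-x).$$

Apply this with $x=\phi_v(a)$ and $y=\phi_v(b)$. Terms with $\phi_v(a)=0$ can be omitted, because the equation $t\Delta\phi_v=e_v-\phi_v$ then forces $v\ne a$ and $\phi_v=0$ at all neighbors of $a$. Summing gives

$$t\Gamma(a)\le t(\Delta U)(a)+\sum_{v:\,\phi_v(a)>0}(1+\log\phi_v(a))(1_{\{v=a\}}-\phi_v(a))\le((I+t\Delta)U)(a)+1.$$

Multiply by $\phi_u(a)$ and sum over $a$ to obtain

$$t\sum_{a\in V}\phi_u(a)\Gamma(a)\le U(u)+1\lesssim\ell. \tag{A4}$$

Finally, $([x]_\theta-[y]_\theta)^2\le8\theta(\sqrt x-\sqrt y)^2$, so $\sum_bw_{ab}\|\nabla F\|^2\le16\,\theta\,\Gamma(a)$. If $F_{au}\ne0$, then $\theta<\phi_u(a)+\phi_u(-a)$. Since $\Gamma(a)=\Gamma(-a)$, (A4) implies (A3). ∎

### C. Cutting a Layer Into Small Pieces

Define $\rho_u(a)=|F_{au}|/\|F_a\|$, with $\rho_u(a)=0$ if $F_a=0$. Thus $\rho(a)=(\rho_u(a))_u$ is a nonnegative unit vector or zero. For $\theta\le\tau\le1$, let $P_{u,\tau}$ be the matrix whose $a$th row is $\min\{\rho_u(a),\sqrt\tau\}F_a$.

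**Lemma 3:** For every $c\in\mathbb R^m$ and every $u$, respectively,

$$\sum_u\mathcal E(P_{u,\tau}c)\lesssim\frac{\ell\|c\|^2}t,\qquad\qquad\sum_v\mathcal E(P_{u,\tau}e_v)\lesssim\frac{\ell\tau}t. \tag{A5}$$

*Proof:* Put $\xi_u=\min\{\rho_u,\sqrt\tau\}$, and order each pair in (7) so that $\|F_a\|\ge\|F_b\|$. The corresponding row difference of $P_{u,\tau}$ is

$$\xi_u(a)\nabla F+\kappa_{ab}\,(\xi_u(a)-\xi_u(b))\,F_b. \tag{A6}$$

Nonzero vectors satisfy $\|x\|\|y\|\,\big\|x/\|x\|-y/\|y\|\big\|^2\le\|x-y\|^2$. Applying this to the entrywise absolute values of $F_a$ and $F_b$ gives

$$\|F_b\|^2\sum_u(\xi_u(a)-\xi_u(b))^2\le\|\nabla F\|^2,$$

which is also trivially true if $F_b=0$. Moreover, $\sum_u\xi_u(a)^2\le1$ and $(F_bc)^2\le\|F_b\|^2\sum_{v:F_{bv}\ne0}c_v^2$. Therefore

$$\sum_u\mathcal E(P_{u,\tau}c)\le2\mathcal E(Fc)+2\sum_vc_v^2\sum_{b:\,F_{bv}\ne0}\ \sum_{a\ne b}w_{ab}\|\nabla F\|^2.$$

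Each $\nabla F$ has at most $2/\theta$ nonzero entries, so $\mathcal E(Fc)\le(2/\theta)\sum_vc_v^2\,\mathcal E(Fe_v)\le4\|c\|^2/t$. The remaining term is bounded by (A3). This proves the first estimate.

For the second, note that $\|F_a\|\xi_u(a)=\min\{|F_{au}|,\sqrt\tau\|F_a\|\}$. It follows that

$$\|F_b\|\,|\xi_u(a)-\xi_u(b)|\le|(\nabla F)_u|+2\sqrt\tau\,\|\nabla F\|.$$

Hence (A6) has norm at most $|(\nabla F)_u|+3\sqrt\tau\|\nabla F\|$. It vanishes unless $F_{au}\ne0$ or $F_{bu}\ne0$. Square, sum with weights $w_{ab}$, and apply Lemma 2. The result is $O(\theta/t+\tau\ell/t)$, and $\theta\le\tau$. ∎

### D. Splitting the Pairwise Terms

For each $i$, choose distinct indices $a,b$ whose set contains the support of $q_i$. Write $\mathcal T_i=\mathcal T_{ab}$ and $\mathcal V_i=\mathcal V_{ab}$.

**Lemma 4:** There are decompositions $q_i=\psi_i+r_i$ with $\psi_i\in\mathcal V_i$ such that, for $\Lambda=C\ell^6$,

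$$\sum_ir_ir_i^T\preceq\Lambda\hat\Theta,\qquad\qquad\sum_i\psi_i^T\hat\Sigma\psi_i\le\frac{\Lambda m}k. \tag{A7}$$

*Proof:* Expand $q_i^Tg$ by (8). The terms fall into four groups. The first three form $r_i^Tg$, and the fourth forms $\psi_i^Tg$. The grouping does not depend on $g$.

*1) Scales outside $\mathcal T_i$.* Let $d=e_a$ or $d=e_a\pm e_b$, and put $R=d^T\hat\Sigma d$. By strict diagonal dominance, the largest absolute entry of $\hat\Sigma d$ occurs on the support of $d$. Taking $d=e_a$ shows that $|\hat\Sigma_{ab}|\le\hat\Sigma_{aa}$ for all $a,b$. For $d=e_a\pm e_b$, the numbers $(\hat\Sigma d)_a$ and $\pm(\hat\Sigma d)_b$ are therefore nonnegative, and they sum to $R$. In both cases $\|\hat\Sigma d\|_\infty\le R$, so

$$t\|G_td\|^2\le\min\{2t,\ \|\hat\Sigma d\|^2/t\}\le\min\{2t,\ mR^2/t\}.$$

The sum of this bound over $t\notin[R/m^2,m^2R]$ is $O(R/m)$.

Up to sign and an exchange of $a$ and $b$, we have $q_i=\beta(e_a\pm e_b)+\beta'e_a$ with $\beta,\beta'\ge0$. The cross term in $q_i^T\hat\Sigma q_i$ is $2\beta\beta'(\hat\Sigma_{aa}\pm\hat\Sigma_{ab})\ge0$. Thus

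$$\sum_{t\notin\mathcal T_i}t\|G_tq_i\|^2\lesssim q_i^T\hat\Sigma q_i/m.$$

By the Cauchy–Schwarz inequality, (A1), and (A2),

$$\sum_i\Big(\sum_{t\notin\mathcal T_i}q_i^TG_tC_tg\Big)^2\lesssim\mathcal E(g).$$

*2) The matrices $F^{t,0}$.* By (A1) and Lemma 2,

$$\sum_i(q_i^TF^{t,0}c)^2\le3m\,\mathcal E(F^{t,0}c)\le6m^2\theta_0\|c\|^2/t\le6\|c\|^2/t.$$

Since $|\mathcal T_i|\lesssim\ell$, (A2) gives $\sum_i\big(\sum_{t\in\mathcal T_i}q_i^TF^{t,0}C_tg\big)^2\lesssim\ell\,\mathcal E(g)$.

It remains to divide the terms $q_i^TF^{t,\theta}C_tg$ with $t\in\mathcal T_i$. Fix such a term and set

$$\omega=\frac{\rho(a)+\rho(b)}{1+\rho(a)^T\rho(b)}.$$

Then $\|\omega\|^2\le2$. Also $\omega^T\rho(a)=1$ if $F_a\ne0$, and likewise for $b$.

For each $u$ with $\nu_u:=\max\{\rho_u(a),\rho_u(b)\}^2>0$, let $\tau_u$ be the smallest power of two that is at least $\max\{\nu_u,\theta\}$. There are at most $2/\theta$ such $u$, and $\tau_u\le2\nu_u+\theta$. Hence

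$$\sum_u\tau_u\le6. \tag{A8}$$

Truncation at $\sqrt{\tau_u}$ does not change $\rho_u(a)$ or $\rho_u(b)$, so

$$q_i^TF^{t,\theta}C_tg=\sum_u\omega_u\,q_i^TP_{u,\tau_u}C_tg. \tag{A9}$$

Each summand, as a linear functional of $g$, belongs to $\mathcal V_i$.

Define the class $E=E(t,\theta,u,\tau)$ as the set of $i$ with $t\in\mathcal T_i$ for which $u$ occurs in (A9) with $\tau_u=\tau$. Call the class and its summands *light* if $p(E)\le k$, and *heavy* otherwise.

For fixed $i$, the squares of all coefficients $\omega_u$, over all $t\in\mathcal T_i$ and all $\theta$, sum to $O(\ell^2)$. For either type of summand, the Cauchy–Schwarz inequality therefore gives

$$\sum_i(\text{sum of the summands of that type})^2\lesssim\ell^2\sum_{E\text{ of that type}}\ \sum_{i\in E}(q_i^TP_{u,\tau}C_tg)^2. \tag{A10}$$

*3) Light summands.* Apply Lemma 1 to each class, and then the first estimate in (A5). There are $O(\ell^2)$ pairs $(\theta,\tau)$, so (A10) is at most a constant times

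$$\ell^3\sum_{t,\theta,\tau}\sum_u\mathcal E(P_{u,\tau}C_tg)\lesssim\ell^6\sum_t\frac{\|C_tg\|^2}t\lesssim\ell^6\,\mathcal E(g).$$

Groups 1)–3) together give the first inequality in (A7).

*4) Heavy summands.* Their sum is $\psi_i^Tg$ for some $\psi_i\in\mathcal V_i$. Take $g\sim N(0,\hat\Sigma)$. By (A2) and the second estimate in (A5), $\mathbb E\,\mathcal E(P_{u,\tau}C_tg)\lesssim\ell\tau$. Lemma 1 and (A10) yield

$$\sum_i\psi_i^T\hat\Sigma\psi_i=\mathbb E\sum_i(\psi_i^Tg)^2\lesssim\frac{\ell^4}k\sum_E\tau\,p(E).$$

By (A8), each $i$ contributes $O(\ell^2p_i)$ to the last sum. Since $\sum_ip_i=m$, the second inequality in (A7) follows. ∎

### E. Completion of the Proof

Put $\Psi=\sum_i\psi_i\psi_i^T$. Lemma 4 gives the first half of statement 1). Hypothesis (9) is symmetric, and statement 1) is invariant under rescaling of the variables. Exchanging $\Theta$ and $\hat\Theta$ therefore gives the second half.

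For statement 2), the trace of $\Psi$ must be bounded against $\Sigma$ rather than $\hat\Sigma$. Diagonalize the two forms simultaneously:

$$\Sigma=\sum_jv_jv_j^T,\qquad\hat\Sigma=\sum_j\lambda_j^{-1}v_jv_j^T,\qquad v_j^T\Theta v_j=1,\qquad v_j^T\hat\Theta v_j=\lambda_j.$$

The indices with $\lambda_j\le4\Lambda$ contribute at most $4\Lambda\operatorname{tr}(\Psi\hat\Sigma)$ to $\operatorname{tr}(\Psi\Sigma)$.

Suppose $\lambda_j>4\Lambda$. The second half of (10) gives $\lambda_j\le4v_j^T\hat\Psi v_j$. Also, $\psi_i=q_i-r_i$ implies $\Psi\preceq2\Theta+2\Lambda\hat\Theta$. Hence

$$v_j^T\Psi v_j\le2+2\Lambda\lambda_j\le3\Lambda\lambda_j\le12\Lambda\,v_j^T\hat\Psi v_j.$$

Adding the two contributions gives $\operatorname{tr}(\Psi\Sigma)\le16\Lambda^2m/k$. Since $\psi_i\in\mathcal V_i$, we have $g^T\Psi g\le\operatorname{tr}(\Psi\Sigma)\|g\|_{\rm loc}^2$. Substitution into (10) proves (11). ∎

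## APPENDIX B
## PROOF OF THEOREM 2

Implied constants here depend only on $K$ and $\alpha$. We use the standard covariance bound [22, Th. 4.6.1]. For $n_0$ independent centered isotropic sub-Gaussian vectors in dimension $d$, the empirical second-moment matrix is within $1/2$ of $I$ in spectral norm with probability at least $1-2\exp(-u)$, provided $n_0\ge C_K(d+u)$.

*1) The first batch.* Apply this bound to the normalized differences on each set of $\min\{2k,m\}$ coordinates. There are at most $m^{2k}$ such sets. For small $c_0$ and large $C_1$, we have $k\ge1$, and the true $\Sigma$ satisfies (6) with probability at least $1-\alpha/2$. Then $\hat\Theta$ exists and (9) holds.

Condition on such a first batch. Put

$$A=\Sigma^{1/2}\hat\Theta\Sigma^{1/2},\qquad B=\ell^6\sqrt m+\ell^7m/n.$$

By (10), and by (A1) with the two matrices exchanged,

$$\|A\|_F\le2\Lambda\sqrt m+2\Lambda m/k\lesssim B,\qquad\operatorname{tr}A\le3m.$$

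*2) The second batch.* Put $\eta=\mu-\bar x$. With probability at least $1-\alpha/2$, all of the following hold.

- The form $\psi^TS_2\psi$ lies between $\frac12\psi^T\Sigma\psi$ and $\frac32\psi^T\Sigma\psi$ on every $\mathcal V_{ab}$. This follows from the covariance bound, since there are fewer than $m^2$ spaces, each of dimension $O(\ell^2)$.
- Both $\eta^T\Theta\eta$ and $\eta^T\hat\Theta\eta$ are $O(m/n)$, by Markov's inequality.
- $|\operatorname{tr}(\hat\Theta S_2)-\operatorname{tr}A|\lesssim B$, by Chebyshev's inequality. Indeed, $\operatorname{tr}(\hat\Theta S_2)$ averages terms $\frac12z^TAz+\frac12z'^TAz'-z^TAz'$, whose variance is $O(\|A\|_F^2)$ by (5).
- $\|\eta\|_{\rm loc}^2\lesssim\ell^2$. This follows from the sub-Gaussian tail bound and a union bound over $1/2$-nets of the $\Sigma$-unit spheres of the spaces $\mathcal V_{ab}$. The nets have $\exp(O(\ell^2))$ points in total.

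*3) The new sample.* Fix training data with these properties and any $f$. Put $g=f+\eta$, so that $y-\bar x=(x-\mu)+g$. Then

$$Q=g^T\hat\Theta g+2(x-\mu)^T\hat\Theta g+z^TAz-\operatorname{tr}(\hat\Theta S_2).$$

The variance of $(x-\mu)^T\hat\Theta g$ is at most $\|A\|\,g^T\hat\Theta g$. Chebyshev's inequality and the same net argument show that, with probability at least $1-\alpha$,

$$|Q-g^T\hat\Theta g|\le\tfrac12g^T\hat\Theta g+O(B),\qquad\|x-\mu\|_{\rm loc}^2\lesssim\ell^2. \tag{B1}$$

Moreover, $T^2$ is within a factor of two of $\|x-\mu+g\|_{\rm loc}^2$.

If $f=0$, then (B1) gives $Q\le O(B)$ and $T^2\lesssim\ell^2$. For large $C_0$ there is no alarm, so $\mathrm{FAR}\le\alpha$.

For general $f$, suppose that (B1) holds and there is no alarm. Then $g^T\hat\Theta g\lesssim B$ and $\|g\|_{\rm loc}^2\lesssim\ell^2$. By (11),

$$f^T\Theta f\le2g^T\Theta g+2\eta^T\Theta\eta\lesssim\ell^{12}\sqrt m+\ell^{15}m/n.$$

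For large $C_1$ this contradicts (14). Hence $\mathrm{FDR}\ge1-\alpha$ for every $f$ satisfying (14). ∎

## APPENDIX C
## PROOF OF THEOREM 3

It suffices to give one prior on fault-free processes and one on faulty processes such that the resulting laws of $(x_1,\dots,x_n,y)$ are within $\alpha$ in total variation. Averaging then yields (15). Below, $\epsilon\in(0,1/4)$ is a small constant depending on $\alpha$, and $m$ is large.

### A. The Term $\sqrt m$

This is the classical argument [1]. Take $W=I$ and $\Sigma=I$. Let $f$ be uniform on $\{\pm\beta\}^m$, where $\beta^2=\epsilon/\sqrt m$. Its energy is $\epsilon\sqrt m$. The $\chi^2$ divergence from the fault-free law is $\cosh(\beta^2)^m-1\le\exp(\epsilon^2/2)-1$.

### B. The Term $m/n$

The idea is to hide the fault on a few sensors, each of which is weakly correlated with many others.

*1) Construction.* Set

$$N=n+1,\qquad J=\lfloor\epsilon\sqrt m\rfloor,\qquad B=\lfloor\sqrt m/(2\epsilon)\rfloor,\qquad\beta=\epsilon/\sqrt{5N}.$$

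Arrange $JB\le m/2$ *candidate* variables in $J$ blocks of size $B$. Call the other $m'\ge m/2$ variables *followers*. Let $h_1,\dots,h_J$ be independent standard normal factors. Follower $v$ equals $\beta h_{\pi(v)}$ plus independent standard normal noise. The labels $\pi(v)$ are independent, uniform, and the same in all $N$ samples.

Under the null prior, the candidates are independent standard normal variables, independent of everything else.

Under the alternative prior, one uniformly chosen candidate in each block $j$ is replaced by $h_j$. The fault adds one to each of these $J$ candidates. Substituting it into the exponent of the Gaussian density shows that its energy is

$$J+m'\beta^2\ge\frac{\epsilon^2m}{10N}.$$

To obtain the form (2), multiply the candidates and the fault by $M$, and add unit noise to each candidate. Every variable then loads nonnegatively on exactly one factor. After zero columns are deleted and the others are normalized, this is an ONMF process with at most $m$ factors. As $M\to\infty$, the rescaled laws converge in total variation to those above, and the energies converge too. It therefore suffices to treat the limit.

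*2) The followers reveal little about any one factor.* Let $Z_j\in\mathbb R^N$ collect the values of $h_j$, and let $Y$ collect all follower data. In generating $Y$, replace $Z_j$ by zero whenever $\|Z_j\|^2>5N$. This changes each law by at most $J\exp(-N)\le\epsilon/\sqrt m$ in total variation.

Given $Z$, the followers are now independent with common density $p_Z=J^{-1}\sum_j\varphi_{\mu_j}$. Here $\varphi_\mu$ is the density of $N(\mu,I)$, and $\|\mu_j\|\le\epsilon$.

Suppose $Z$ and $Z'$ differ only in factor $j$. Convexity of $1/x$ and the identity $\chi^2(\varphi_\mu\|\varphi_\nu)=\exp(\|\mu-\nu\|^2)-1$ give

$$\chi^2(p_Z\|p_{Z'})\le\frac1{J^2}\max_{\|\nu\|\le\epsilon}\int\frac{(\varphi_{\mu_j}-\varphi_{\mu_j'})^2}{\varphi_\nu}\le\frac{4(\exp(4\epsilon^2)-1)}{J^2}\le\frac{128}m.$$

Take the product over followers, and average over $Z_j'$ using convexity again. With $Z_{-j}$ denoting the other factors and $C_*=\exp(128)$,

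$$\int\frac{p(Y\mid Z)^2}{p(Y\mid Z_{-j})}\,dY\le C_*\qquad\text{for every }Z. \tag{C1}$$

*3) The two laws are close.* Let $X_j$ be the observed data in block $j$, and let $\gamma$ be its standard Gaussian null law. The law of $Y$ is the same under both priors. The chain rule and convexity bound the Kullback–Leibler divergence of the alternative from the null by

$$\sum_j\mathbb E\,\mathrm{KL}(P_{X_j\mid Y,X_1,\dots,X_{j-1}}\,\|\,\gamma)\le\sum_j\mathbb E\,\mathrm{KL}(P_{X_j\mid Y,Z_{-j}}\,\|\,\gamma). \tag{C2}$$

This uses the fact that $(X_j,Y)$ is independent of the other blocks given $Z_{-j}$.

Given $Y$ and $Z_{-j}$, the density of $X_j$ relative to $\gamma$ is $B^{-1}\sum_{i=1}^BR(X_{ji})$, where

$$R(x)=\frac{\varphi_{e_N}(x)}{\varphi_0(x)}\cdot\frac{p(Y\mid Z_j=x-e_N,\ Z_{-j})}{p(Y\mid Z_{-j})}.$$

Under $\gamma$, the $B$ terms are independent with mean one. Hence $\mathrm{KL}\le\chi^2\le B^{-1}\int R^2\varphi_0$. By (C1), the average of this integral over $Y$ is at most $C_*\int\varphi_{e_N}^2/\varphi_0=\mathrm eC_*$.

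Thus (C2) is at most $\mathrm eC_*J/B\le4\mathrm eC_*\epsilon^2$. For small $\epsilon$, Pinsker's inequality makes the total variation distance less than $\alpha$, including the errors from steps 1) and 2). Using whichever of the two constructions has the larger energy proves statement 1).

### C. Removing Orthogonality

The construction hides a direction of small variance by a rank-one perturbation, in the spirit of [9]. Let $v$ be uniform on the unit sphere orthogonal to $\mathbf 1$, and set

$$W_0=I+\mathbf 1\mathbf 1^T,\qquad W_v=W_0-vv^T.$$

Both matrices are nonnegative. With independent standard normal factors, the covariances are $\Sigma_0=\sigma^2I+W_0^2$ and $\Sigma_v=\Sigma_0-vv^T$. Note that $\Sigma_vv=\sigma^2v$.

Use $\Sigma_0$ under the null. Under the alternative, use $\Sigma_v$ and the fault $f=\xi v$, where $\xi$ is an independent standard normal variable. For every $v$, the new sample then has exactly the null law and is independent of the training data.

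Let $v'$ be an independent copy of $v$, and put $\zeta=(v^Tv')^2$. A Gaussian integral shows that the laws of the training data satisfy

$$1+\chi^2=\mathbb E\left(1-\frac{\zeta}{(1+\sigma^2)^2}\right)^{-n/2}\le\mathbb E(1-\zeta)^{-n/2}.$$

The variable $\zeta$ has the beta distribution with parameters $1/2$ and $(m-2)/2$. Therefore

$$\mathbb E(1-\zeta)^{-(m-2)/4}=\frac{\mathrm B(1/2,(m-2)/4)}{\mathrm B(1/2,(m-2)/2)},$$

which tends to $\sqrt2$ and so is at most $2$ for large $m$. For $n\le(m-2)/2$, Jensen's inequality gives $1+\chi^2\le2^{2n/(m-2)}$. If $n\le cm$ with $c$ small, the total variation distance is at most $\alpha/2$, uniformly in $\sigma$.

The fault energy is $\xi^2/\sigma^2$. Choose $\sigma$ so small that $\Pr(\xi^2<\delta\sigma^2)\le\alpha/2$, and condition the alternative prior on the complementary event. This proves statement 2). ∎
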